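# Tight Round–Communication Bounds for Decomposition Algorithms on Nondegenerate Two-Discipline Problems

Claude

*Autonomous unpublished manuscript*

In multidisciplinary design optimization (MDO), disciplines keep their own models and reach a common design by exchanging messages with a master. DeMiguel and Murray proved that two such decomposition algorithms converge superlinearly near a nondegenerate minimizer, for each fixed penalty or barrier parameter. We determine how much better any algorithm can do.

We consider two disciplines, each with fewer active constraints than variables, and take the worst case over a small neighborhood of an arbitrary nondegenerate problem. Messages are arbitrary finite bit strings, and randomization and unlimited computation are allowed. We find the number of bits needed to reach accuracy $\epsilon$ in $r$ rounds, up to factors independent of $r$ and $\epsilon$. If there are $n$ global variables and neither discipline has more active constraints than local variables, this number is of order $\epsilon^{-n/(2^{r+1}-2)}+\log(1/\epsilon)$ for $C^3$ data and $(\log(1/\epsilon))^{1/(1-(n/(n+1))^r)}$ for analytic data. We also find the exponents for $C^k$ data and for any excess of active constraints over local variables.

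**Key words.** Decomposition algorithms, bilevel programming, communication complexity, order of convergence, multidisciplinary design optimization (MDO).

## 1 Introduction

An MDO problem is shared among disciplines whose codes cannot easily be merged. A decomposition algorithm leaves each code in place and lets a master coordinate the *global* variables, which all disciplines use. Its cost is largely one of communication: how often the disciplines report, and how much they say.

DeMiguel and Murray [5] introduced two bilevel algorithms of this kind, inexact penalty decomposition (IPD) and exact penalty decomposition (EPD). For $C^3$ data and a nondegenerate minimizer, they proved local superlinear convergence for each value of the penalty or barrier parameter. They needed only the linear independence constraint qualification (LICQ), whereas earlier analyses used a strong version (SLICQ). Their experiments suggested that the effort is governed by the number of global variables, and that it rises considerably when the SLICQ fails.

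Algorithms that transmit second derivatives can converge quadratically [9]. But a discipline could also transmit higher derivatives, the solutions of many subproblems, or a surrogate model of a whole region. Results on the order of quasi-Newton methods [8, 12] place no limit on such schemes.

Communication complexity allows arbitrary messages. Tsitsiklis and Luo [15] showed that two parties can minimize a sum of smooth strongly convex functions, in fixed dimension, with $\Theta(\log(1/\epsilon))$ bits. Their method takes $O(\log(1/\epsilon))$ rounds. Later work sharpened the dependence on the dimension and the number of parties [1, 7]. The multi-round lower bounds of Arjevani and Shamir [2] need high dimension and a structural assumption on the algorithm.

The closest result to ours is that of Assadi, Karpov and Zhang [3]: two-dimensional linear programs with $m$ constraints need $\Omega(m^{1/(2r)})$ bits for fixed $r$. Those instances are polyhedral, and the bound does not apply to a smooth problem with a known active set.

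In this paper we determine the tradeoff between rounds and bits near every nondegenerate problem with two disciplines, each having fewer active constraints than variables. Theorems 4.5 and 5.4 give matching upper and lower bounds for $C^k$ data ($k\ge3$) and analytic data. The analysis has three consequences under these assumptions.

1. For $C^3$ data, the best R-order per round is 2, unless the active constraints are as numerous as the variables of the whole problem, in which case it is 3. This remains true if $2^{O(2^t)}$ bits may be sent in the first $t$ rounds.
2. With $C\log(1/\epsilon)$ bits, for a large constant $C$, the number of rounds needed is of order $\log\log(1/\epsilon)$ for $C^k$ data and $\log\log\log(1/\epsilon)$ for analytic data.
3. Local variables affect the exponents only through the excess of active constraints over local variables. A positive excess rules out the SLICQ, yet it strictly *lowers* the exponents for every $r\ge2$.

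Our upper bounds apply the encodings of Kolmogorov and Tikhomirov [10] on shrinking sets. Our lower bounds proceed one round at a time, as in pointer chasing and round elimination [13, 14]. Those arguments place independent subinstances at many locations, which is not directly possible with analytic functions. We instead test one discipline against many independent copies of the other, using a convexity count like that of Kővári, Sós and Turán [11].

Section 2 defines the problem classes. Section 3 defines the algorithms and develops the common tools. Sections 4 and 5 treat finitely differentiable and analytic data, and Section 6 compares the exponents.

## 2 Problem Statement

We study the quasi-separable problem with two disciplines, the form analyzed in [5]:

$$
\min_{x,y_1,y_2}\ F_1(x,y_1)+F_2(x,y_2)\quad\text{s.t.}\quad c_1(x,y_1)\ge0,\quad c_2(x,y_2)\ge0. \tag{1}
$$

Here $x\in\mathbb R^n$ is global and $y_i\in\mathbb R^{n_i}$ is local. The *data* of discipline $i$ are $G_i=(F_i,c_i)$, and $\mathcal L_i=F_i-\lambda_i^Tc_i$. Throughout, $i$ is one discipline and $j$ is the other, $|\cdot|$ is the maximum norm, and logarithms are to base 2.

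Fix a reference problem $G^0$ with a nondegenerate KKT point at the origin (see Appendix A). Inactive constraints play no role nearby, so we delete them. Let $m_i$ be the number of remaining constraints of discipline $i$, and put

$$
\kappa_i=(m_i-n_i)_+,\qquad d_i=n-\kappa_i,\qquad d=n-\kappa_1-\kappa_2 .
$$

The LICQ gives $d\ge0$, and $d_i=d+\kappa_j$. **We assume throughout that $m_i<n+n_i$, that is, $d_1,d_2\ge1$.** Otherwise one discipline can compute the solution from its own constraints.

The SLICQ requires each $\nabla_{y_i}c_i$ to have full row rank, so it implies $\kappa_1=\kappa_2=0$.

After scaling the variables, we consider two classes of problems.

* **The $C^k$ class**, for an integer $k\ge3$. Each $G_i^0$ is $C^k$ on $[-1,1]^{n+n_i}$, and $G_i$ is any function with $\|G_i-G_i^0\|_{C^k}\le\delta$.
* **The analytic class.** Each $G_i^0$ is bounded and holomorphic on the complex polydisc of radius 2, and real at real points. The function $G_i$ is any such function within $\delta$ of $G_i^0$ in the supremum norm.

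The radius $\delta>0$ is fixed and sufficiently small. The letters $C$ and $c$ denote positive constants that may depend on $G^0$, the class and $\delta$, but never on the number of rounds, the number of bits or the accuracy. The same convention applies to $O(\cdot)$ and $\asymp$.

Apply Theorem A.1 to the KKT equations. Each $G$ in the class has a unique KKT point $W(G)=(x^*,y_1^*,y_2^*,\lambda_1^*,\lambda_2^*)$ near that of $G^0$, and it is a nondegenerate local minimizer. Write $X_i(G)=(x^*,y_i^*)$. Evaluating the KKT equations of $G'$ at $W(G)$ gives

$$
|W(G)-W(G')|\le C\sum_{i=1}^2\big(|G_i-G_i'|+|\nabla G_i-\nabla G_i'|\big)\big(X_i(G)\big). \tag{2}
$$

## 3 Decomposition Algorithms

In this section we define the model and prove three lemmas. The first serves the upper bounds and the other two serve the lower bounds.

### 3.1 Rounds and Bits

**Definition 3.1** In each *round* of a decomposition algorithm, both disciplines simultaneously send a bit string to the master. The message of discipline $i$ may depend on $G_i$, on a shared random seed, and on the *transcript* $\Pi_{t-1}$ of all earlier messages. Given the seed and that transcript, its possible messages form a prefix-free set. After round $t$, the master computes an estimate $\hat x_t$ from $\Pi_t$ and the seed. All rules are Borel, with the $C^3$ topology on the data.

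Let $B(r,\epsilon)$ be the least worst-case number of bits sent by an $r$-round algorithm that achieves $|\hat x_r-x^*|\le\epsilon$ with probability at least $2/3$ on every problem in the class. We write $L=\log(1/\epsilon)$.

The master's instructions are free, since they are functions of the transcript and the seed. Thus the model includes IPD and EPD whenever subproblem results are transmitted with finite precision. Each evaluation of their master objective and its gradient is one round.

We use two standard facts about deterministic algorithms. The problems with a given transcript form a product set. Also, if at most $B$ bits are sent in $t$ rounds, then $\Pi_t$ has at most $2^B$ values.

### 3.2 Subproblem Coordinates

Whatever its number of local variables, discipline $i$ can parametrize its candidate solutions by $d_i$ numbers. When $\kappa_i=0$, the parameter is the target vector of the IPD subproblem of [5].

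**Lemma 3.2** *For each $G_i$ there is a map $\phi_i:[-2,2]^{d_i}\to[-1,1]^{n+n_i}$ with $\|\phi_i\|_{C^2}\le C$, and for each $G$ there is a point $\zeta_i(G)$ with $|\zeta_i(G)|\le1/8$, such that:*

1. *$X_i(G)=\phi_i(\zeta_i(G))$.*
2. *If $G_i=G_i'$, then $|\zeta_i(G)-\zeta_i(G')|\le C|W(G)-W(G')|$.*
3. *At the solution, the matrix $[\,\nabla_xc_j\,\nabla\phi_i^x,\ \nabla_{y_j}c_j\,]$ has a right inverse of norm at most $C$. Here $\phi_i^x$ is the $x$-part of $\phi_i$.*

*In the analytic class, $\phi_i$ extends holomorphically to the polydisc of radius 2, with values in the unit polydisc.*

**Proof:** Let $T_i=\ker\nabla c_i^0(0)$ and let $P(x,y_i)=x$.

Suppose $\kappa_i>0$. Choose a linear map $\Xi$ into $\mathbb R^{d_i}$ such that $(c_i^0,\Xi)$ has a nonsingular derivative at the origin. Define $\phi_i(\zeta)$ by the equations $c_i=0$ and $\Xi(x,y_i)=\zeta$, and put $\zeta_i(G)=\Xi X_i(G)$. At the reference point, $\nabla\phi_i^x$ has range $PT_i$.

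Suppose $\kappa_i=0$. The second order conditions make $\nabla^2\mathcal L_i$ positive definite on $T_i\cap\ker P$ at the reference point. Hence $\hat H=\nabla^2\mathcal L_i+2\gamma P^TP$ is positive definite on $T_i$ for some fixed $\gamma>0$. The equations

$$
x+\nabla_x\mathcal L_i/(2\gamma)=\zeta,\qquad\nabla_{y_i}\mathcal L_i=0,\qquad c_i=0
$$

therefore have a nonsingular Jacobian in $(x,y_i,\lambda_i)$. They are the KKT equations for minimizing $F_i+\gamma\|x-\zeta\|_2^2$ subject to the constraints of discipline $i$. Let $\phi_i(\zeta)$ be the primal part of their solution, and let $\zeta_i(G)$ be the value of $x+\nabla_x\mathcal L_i/(2\gamma)$ at $W(G)$. If the columns of $Z$ form a basis of $T_i$, then at the reference point

$$
\nabla\phi_i^x=2\gamma\,(PZ)(Z^T\hat HZ)^{-1}(PZ)^T ,
$$

which again has range $PT_i$.

In both cases, Theorem A.1 gives a common domain and uniform bounds. A fixed affine change of $\zeta$ normalizes the domain, and then $|\zeta_i(G)|\le1/8$ for small $\delta$. Parts 1 and 2 follow from the definitions.

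By the LICQ, the Jacobian of $(c_i^0,c_j^0)$ attains every vector $(0,b)$. Since $\nabla\phi_i^x$ has range $PT_i$, the matrix in Part 3 is surjective at the reference point. It remains uniformly surjective for small $\delta$. ∎

### 3.3 Perturbed Problems

The lower bounds use a subfamily of the class, which we construct in three steps.

*Making the ranks maximal.* Add $A_iy_i$ to $c_i^0$ and $(\lambda_i^0)^TA_iy_i$ to $F_i^0$, where $\lambda_i^0$ is the reference multiplier. The KKT point does not move. Choose $A_i$ so that the data change by at most $\delta/2$ and $\nabla_{y_i}c_i(0)$ has rank $\min(m_i,n_i)$.

*Eliminating the local variables.* If $\kappa_i=0$, solve $\nabla_{y_i}\mathcal L_i=0$, $c_i=0$ for $(y_i(x),\lambda_i(x))$. The rank condition and the second order conditions make this possible near the origin. If $\kappa_i>0$, solve $n_i$ suitably chosen constraints for $y_i(x)$, and let $\bar c_i(x)$ be the other $\kappa_i$ constraints evaluated at $(x,y_i(x))$.

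Put $f(x)=\sum_iF_i(x,y_i(x))$. The functions $f$ and $\bar c=(\bar c_1,\bar c_2)$ are $C^2$, and $\nabla\bar c(0)$ has full row rank by the LICQ.

*Adding perturbations.* Choose linear coordinates $(w,\xi_1,\xi_2)$ for $x$, with $w\in\mathbb R^d$ and $\xi_i=\nabla\bar c_i(0)x$. Define $\pi_ix=(w,\xi_j)\in\mathbb R^{d_i}$.

A *perturbation* of discipline $i$ is a function $v_i=(u_i,g_i)$ of $d_i$ variables with values in $\mathbb R\times\mathbb R^{\kappa_i}$. We add $u_i(\pi_ix)$ to its objective and $g_i(\pi_ix)$ to its $\kappa_i$ uneliminated constraints. We require that the result belong to the class, and that $\|v_i\|_{C^2([-1,1]^{d_i})}\le\eta$ for a small constant $\eta\le1/2$. By (2), the solution $x^*(v_i,v_j)$ is $O(\eta)$, so we may assume $|\pi_ix^*|\le1/2$.

Write

$$
J'v_i=(\nabla_wu_i,\ g_i)\in\mathbb R^{d+\kappa_i}=\mathbb R^{d_j},\qquad J''v_i=(\nabla_{\xi_j}u_i,\ \nabla g_i).
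$$

The next lemma shows that locating $\pi_jx^*$ imposes $d_j$ approximate equations on $v_i$.

**Lemma 3.3** *There is a constant $C_0$ with the following property. Fix $\bar v_i$ and $v_j$, and let $\bar x=x^*(\bar v_i,v_j)$. There is a Borel function $H$, depending only on $\bar x$ and $v_j$, such that every perturbation $v_i$ satisfies*

$$
\big|J'v_i(\pi_i\bar x)-H\big(J''v_i(\pi_i\bar x)\big)\big|\le C_0\,|\pi_jx^*(v_i,v_j)-\pi_j\bar x| .
$$

**Proof:** The perturbations depend on $x$ alone, so they do not affect the eliminations. Let $\Phi=f+u_1\circ\pi_1+u_2\circ\pi_2$, and let $e$ have the blocks $e_i=\bar c_i+g_i\circ\pi_i$. At $x^*=x^*(v_i,v_j)$ we have $e=0$, and $\nabla\Phi$ lies in the row space of $\nabla e$. Since $\nabla_\xi e$ is close to the identity, we can eliminate the multipliers:

$$
\nabla_w\Phi=(\nabla_we)^T(\nabla_\xi e)^{-T}\nabla_\xi\Phi .
$$

Solve this equation for $\nabla_wu_i$, and append $g_i=-\bar c_i$. The result has the form

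$$
J'v_i(\pi_ix^*)=\mathcal H\big(x^*,J''v_i(\pi_ix^*)\big), \tag{3}
$$

where $\mathcal H$ depends only on $v_j$ and is uniformly Lipschitz near the origin.

Both $x^*$ and $\bar x$ satisfy $e_j=0$. Near the origin, the map $x\mapsto(\pi_jx,e_j(x))$ is $C^1$-close to the linear isomorphism $x\mapsto(w,\xi_i,\xi_j)$. Hence $|x^*-\bar x|\le C|\pi_jx^*-\pi_j\bar x|$. Replacing $x^*$ by $\bar x$ changes both sides of (3) by $O(|x^*-\bar x|)$, so we may take $H=\mathcal H(\bar x,\cdot)$. ∎

### 3.4 Eliminating a Round

Let $v_1$ and $v_2$ be independent random perturbations, and fix a deterministic algorithm. An *$h$-cell* is a half-open cube of the grid of mesh $h$. Let $q_i(t;h,M)$ be the largest probability with which a list of at most $M$ $h$-cells, computed from $v_i$ and $\Pi_t$, can contain $\pi_ix^*$. An accurate estimate yields a short list, so

$$
\Pr\big(|\hat x_r-x^*|\le\epsilon\big)\le q_i(r;\epsilon,C),\qquad i=1,2. \tag{4}
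$$

**Definition 3.4** A *$(K,h,M)$-rule* for discipline $i$ is a Borel assignment of at most $M$ forbidden $h$-cells to each sequence of fewer than $K$ points of $[-\frac12,\frac12]^{d_i}$. A sequence $z^1,\dots,z^K$ in this cube is *admissible* if each $z^l$ avoids the cells forbidden by $z^1,\dots,z^{l-1}$. The rule has *bound $\mu$* if

$$
\Pr\Big(\big|J'v_i(z^l)-H^l\big(J''v_i(z^l)\big)\big|\le C_0h'\ \text{ for } l=1,\dots,K\Big)\le\mu(h')^K \tag{5}
$$

for every fixed admissible sequence, all Borel functions $H^l$, and all $h'>0$.

**Lemma 3.5** *Suppose discipline $i$ has a $(K,h,M)$-rule with bound $\mu$, and at most $B$ bits are sent in the first $t+1$ rounds. Then*

$$
q_j(t+1;h',M')\le q_i(t;h,M)+2^{B/K}M'\mu(h'). \tag{6}
$$

*If $K=1$ and $M=0$, then also $q_j(0;h',M')\le M'\mu(h')$.*

**Proof:** Fix perturbations $v_j^1,\dots,v_j^K$ and $h'$-cells $Q^1,\dots,Q^K$. Consider the set of $v_i$ for which

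$$
\big(\pi_ix^*(v_i,v_j^l)\big)_{l\le K}\text{ is admissible, and }\pi_jx^*(v_i,v_j^l)\in Q^l\text{ for all }l. \tag{7}
$$

If this set is nonempty, choose $\bar v_i$ in it and put $z^l=\pi_ix^*(\bar v_i,v_j^l)$. By Lemma 3.3, every member satisfies the inequalities in (5) at these fixed points, with fixed functions $H^l$. Thus (7) has probability at most $\mu(h')^K$. When $K=1$ and $M=0$, a union bound over the list proves the last assertion.

To prove (6), fix a list $S$ for discipline $j$. It is a function of $v_j$, of the value $\tau$ of $\Pi_t$, and of the message $m$ sent by discipline $i$ in round $t+1$. There are at most $2^B$ pairs $(\tau,m)$. Write $\{\Pi_t=\tau\}=\mathcal A_\tau\times\mathcal A'_\tau$, ignoring transcripts of probability zero. Let $\mathcal A_{\tau,m}\subset\mathcal A_\tau$ consist of the $v_i$ that send $m$.

For $v_i\in\mathcal A_{\tau,m}$, draw $v_j$ conditionally on $\mathcal A'_\tau$, and define:

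* $\alpha(v_i,\tau)$, the probability that $\pi_jx^*$ lies in $S(v_j,\tau,m)$;
* $\beta(v_i,\tau)$, the largest probability that $\pi_ix^*$ lies in $M$ prescribed $h$-cells.

Averaged over $(v_i,\Pi_t)$, the first gives the success probability of $S$, and the second gives $q_i(t;h,M)$.

Now draw $K$ independent copies $v_j^l$ conditionally on $\mathcal A'_\tau$. Given the earlier copies, each copy has probability at least $(\alpha-\beta)_+$ of making its list succeed while avoiding the forbidden cells. All $K$ copies do so with probability at least $(\alpha-\beta)_+^K$.

Integrate over $v_i\in\mathcal A_{\tau,m}$ and exchange the order of integration. Once the copies are fixed, their lists are fixed too. The event is then covered by at most $M'^K$ events of the form (7). Therefore

$$
\int_{\mathcal A_{\tau,m}}(\alpha-\beta)_+^K\,d\Pr(v_i)\le\big(M'\mu(h')\big)^K .
$$

Multiply by $\Pr(\mathcal A'_\tau)\le1$ and sum over $(\tau,m)$. This gives $\mathbb E(\alpha-\beta)_+^K\le2^B(M'\mu(h'))^K$, and Jensen's inequality gives (6). ∎

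The distributions used below do not depend on the seed. Bounds on the success probability of deterministic algorithms therefore extend to randomized algorithms by averaging.

## 4 Finitely Differentiable Problems

This section treats the $C^k$ class. Section 4.1 defines the exponents, and Sections 4.2 and 4.3 give the algorithm and the lower bound. Section 4.4 combines them, and Section 4.5 derives the optimal order of convergence.

### 4.1 The Exponents

Put $s=k-1$. Let $\nu=k-1$ if $d\ge1$, and $\nu=k$ if $d=0$. Under our standing assumption, $d=0$ exactly when $m_1+m_2=n+n_1+n_2$. For $\sigma\ge0$, define

$$
\Lambda_i(\sigma,\sigma')=d\,(\sigma'-s\sigma)_++\kappa_i\,(\sigma'-k\sigma)_+ .
$$

This function is positively homogeneous and satisfies

$$
(\sigma'-\nu\sigma)_+\le\Lambda_i(\sigma,\sigma')\le d_j(\sigma'-\nu\sigma)_+ . \tag{8}
$$

Moreover, for $A\ge0$ and $t\ge1$,

$$
\Lambda_i\big(\sigma+At,\ \sigma'+A(t+1)\big)\le\big(\Lambda_i(\sigma,\sigma')-A(t-1)\big)_+ . \tag{9}
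$$

Indeed, since $s\ge2$, the shift lowers the argument of each positive part by at least $A(t-1)$.

Define $a_i(t)$ and $E_r$ by

$$
a_1(0)=a_2(0)=0,\qquad\Lambda_i\big(a_i(t),a_j(t+1)\big)=1,\qquad E_r=\nu\min\{a_1(r),a_2(r)\}. \tag{10}
$$

By (8),

$$
\nu a_i(t)+1/d_j\le a_j(t+1)\le\nu a_i(t)+1 . \tag{11}
$$

Hence $a_i(t)\ge t/n$, and $a_i(r)\asymp E_r\asymp\nu^r$ for $r\ge1$. If $\kappa_1=\kappa_2=0$, then $E_r=(s+s^2+\dots+s^r)/n$.

### 4.2 Algorithm Statement

In each round, a discipline describes its data on the set where the solution may still lie. The algorithm is given in Figure 1.

> **Initialization:** Choose resolutions $\sigma_i(t)\ge0$.
>
> **for** $t=1,2,\dots$
>
> 1. **Localization.** Discipline $i$ forms the closure $U_i^t$ of the set of points $\zeta_i(G')$, over all $G'$ that have $G_i'=G_i$ and produce the transcript $\Pi_{t-1}$.
> 2. **Description.** It describes $G_i$ on $\phi_i(U_i^t)$ at resolution $\sigma_i(t)$.
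> 3. **Master step.** The master sets $\hat x_t=x^*(G')$ for some $G'$ that produces $\Pi_t$.
>
> Figure 1: Decomposition by successive descriptions

The set $\phi_i(U_i^t)$ always contains the true $X_i(G)$.

For $C^k$ data we put $\sigma_i(0)=0$ and carry out Step 2 as follows. Subdivide $[-1,1]^{n+n_i}$ into closed dyadic cubes of side $2^{1-l}$, for $0\le l\le\sigma_i(t)$. Send the tree of cubes that meet $\phi_i(U_i^t)$. For each cube in the tree, send the integers

$$
\big\lfloor2^{l(k-|\alpha|)}\,\partial^\alpha G_i(\text{center})\big\rfloor
$$

for all multi-indices of order $|\alpha|<k$.

At the root, these integers are bounded. At any other cube, Taylor's theorem determines them up to $O(1)$ from those of the parent. Each cube therefore costs $O(1)$ bits. The rules are Borel, because the distance from $\phi_i(U_i^t)$ to a cube is an infimum of continuous functions of $G_i$.

**Lemma 4.1** *Let $h=2^{-\sigma_j(t)}$. Then $U_i^{t+1}$ lies in a rectangular box, not necessarily aligned with the axes, with $d$ sides of length $Ch^s$ and $\kappa_j$ sides of length $Ch^k$.*

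**Proof:** The case $t=0$ is immediate. Otherwise, let $G'$ have $G_i'=G_i$ and produce the same $\Pi_t$ as $G$. Primes will denote quantities belonging to $G'$. Taylor's theorem on a finest cube containing $X_j$ gives

$$
|(G_j-G_j')(X_j)|\le Ch^k,\qquad|\nabla(G_j-G_j')(X_j)|\le Ch^s .
$$

By (2) and Lemma 3.2, both $W'-W$ and $\Delta=\zeta_i'-\zeta_i$ are $O(h^s)$. Expand $c_j'(X_j')=0$ about $X_j$, and use $c_j(X_j)=0$ and $2s\ge k$. We obtain

$$
\nabla_xc_j\,\nabla\phi_i^x\,\Delta+\nabla_{y_j}c_j\,(y_j'-y_j)=O(h^k),
$$

with all derivatives taken at the solution of $G$.

Let $V$ have $\kappa_j$ orthonormal columns orthogonal to the range of $\nabla_{y_j}c_j$. By Part 3 of Lemma 3.2, the $\kappa_j\times d_i$ matrix $D=V^T\nabla_xc_j\nabla\phi_i^x$ has a bounded right inverse. Since $|D\Delta|\le Ch^k$, the vector $\Delta$ lies within $Ch^k$ of $\ker D$. This subspace has dimension $d$ and does not depend on $G'$. ∎

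**Lemma 4.2** *In round $t+1$, discipline $i$ sends at most*

$$
C\big(2^{\Lambda_j(\sigma_j(t),\,\sigma_i(t+1))}+\sigma_i(t+1)\big)
$$

*bits. Moreover, $|\hat x_t-x^*|\le C\max_i2^{-\nu\sigma_i(t)}$.*

**Proof:** By Lemma 4.1 and the Lipschitz bound on $\phi_i$, the tree has at most $C2^{\Lambda_j(\sigma_j(t),l)}$ cubes at level $l$. Once the exponent is positive, it grows by at least one per level. Summing over $l$ proves the first assertion.

Two problems with the same transcript can be joined by changing one discipline at a time, without changing the transcript. By Lemmas 3.2 and 4.1, changing discipline $j$ moves $x^*$ by at most $C2^{-\nu\sigma_j(t)}$. ∎

### 4.3 Lower Bound

Fix numbers $\sigma_i(t)\ge0$ with $\sigma_i(0)=0$, and for discipline $i$ write $h_t=2^{-\sigma_i(t)}$. Let $\psi$ be a smooth function supported in $(-1,1)^{d_i}$ and equal to 1 on $[-\frac12,\frac12]^{d_i}$. Draw each scalar component of $v_i$ independently as

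$$
z\mapsto\rho\sum_{t\ge0}2^{-t}h_t^k\sum_{\iota\in\mathbb Z^{d_i}}\psi(z/h_t-\iota)\,\big(\omega_{t,\iota}+\omega'_{t,\iota}\cdot(z/h_t-\iota)\big). \tag{12}
$$

All scalar coefficients are independent and uniform on $[-1,1]$. Level $t$ has $C^k$ norm at most $C\rho2^{-t}$. The series thus converges in $C^k$, and a small constant $\rho$ makes $v_i$ a perturbation.

**Lemma 4.3** *For all $t\ge0$ and $K\ge1$, discipline $i$ has a $(K,h_t,5^n(K-1))$-rule with bound*

$$
\mu(2^{-\sigma'})=C\,2^{nt-\Lambda_i(\sigma_i(t),\sigma')} .
$$

**Proof:** Forbid the cells at distance less than $2h_t$ from an earlier point. Admissible points are then at least $2h_t$ apart. Let $\iota^l$ be a lattice point nearest to $z^l/h_t$. The bump with index $(t,\iota^l)$ has value 1 and gradient 0 at $z^l$, and it vanishes near the other points.

Condition on all coefficients except, for these $K$ bumps, the $w$-slopes of $u_i$ and the constant coefficients of $g_i$. Then each $J''v_i(z^l)$ is fixed. The vectors $J'v_i(z^l)$ are independent. Each is uniform on a box with $d$ sides of length $2\rho2^{-t}h_t^s$ and $\kappa_i$ sides of length $2\rho2^{-t}h_t^k$. Each inequality in (5) therefore has conditional probability at most

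$$
\min\{1,C2^th'/h_t^s\}^d\,\min\{1,C2^th'/h_t^k\}^{\kappa_i}\le\mu(h').\qquad∎
$$

**Lemma 4.4** *Suppose that, for each $t\le r$, an algorithm sends at most $B_t$ bits in its first $t$ rounds, where $B_t$ is a positive integer. Let $\Lambda(t)=\min_i\Lambda_i(\sigma_i(t),\sigma_j(t+1))$. Under the distribution (12), for $i=1,2$,*

$$
\Pr\big(|\hat x_r-x^*|\le2^{-L}\big)\le C\,2^{nr-\Lambda_i(\sigma_i(r),L)}+C\sum_{t=0}^{r-1}B_{t+1}2^{nt-\Lambda(t)} . \tag{13}
$$

*The same probability is also at most $C2^{B_r-L}$.*

**Proof:** For $t\ge1$, apply Lemmas 3.5 and 4.3 with $K=B_t$:

$$
q_j(t;2^{-\sigma'},M')\le q_i\big(t-1;2^{-\sigma_i(t)},5^nB_t\big)+CM'2^{nt-\Lambda_i(\sigma_i(t),\sigma')} .
$$

For $t=0$, the rule with $K=1$ gives this inequality without its first term on the right. Starting from (4) and iterating proves (13). For the last assertion, apply (6) once, using the rule of level 0 with $K=1$ and $M=0$. ∎

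### 4.4 Summary

**Theorem 4.5** *Under the assumptions of Section 2, the $C^k$ class satisfies*

$$
B(r,\epsilon)\asymp\epsilon^{-1/E_r}+\log(1/\epsilon)
$$

*for all $r\ge1$ and $0<\epsilon\le\epsilon_0$. Here $E_r$ is given by (10), and $\epsilon_0$ is independent of $r$. A deterministic algorithm attains the upper bound.*

**Proof:** *Upper bound.* We may assume $r\le\lceil\sqrt L\rceil$, because the claimed bound is already $O(L)$ at that value of $r$. Set

$$
b=(L+C)/E_r,\qquad\sigma_i(t)=b\,a_i(t)+t .
$$

By Lemma 4.2, the error is at most $\epsilon$ when $C$ is large. The exponent $\Lambda_j$ in that lemma is at most $b+n$ for $t=0$. By (9) and (10), it is at most $(b-t+1)_+$ for $t\ge1$. The total number of bits is thus

$$
O\big(2^b+bE_r+r^2\big)=O\big(\epsilon^{-1/E_r}+L\big).
$$

*Lower bound.* Suppose $B$ bits suffice. The last assertion of Lemma 4.4 gives $B\ge L-C\ge L/2$.

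Next, put $A=n+1$ and $b=\log B+C'$, with $C'\ge An$. Use the resolutions

$$
\sigma_i(t)=b\,a_i(t)-At\ge0 .
$$

By (9) and (10), $\Lambda(t)\ge b+A(t-1)$ for $t\ge1$. Also $\Lambda(0)\ge b-An$. The second term of (13) is therefore at most $C2^{An-C'}\sum_t2^{-t}$, which is at most $1/4$ for a large constant $C'$.

Choose $i$ with $\nu a_i(r)=E_r$. If $L\ge bE_r+C''$, then (8) gives $\Lambda_i(\sigma_i(r),L)\ge C''+nr$. For a large constant $C''$, the first term of (13) is then also at most $1/4$. This contradicts success with probability $2/3$. Hence $L<(\log B+C')E_r+C''$, and so $B\ge c\,\epsilon^{-1/E_r}$. ∎

### 4.5 Local Convergence

**Corollary 4.6** *Fix $A\ge1$ and a sufficiently large constant $C$. In the $C^k$ class, the least number of rounds that achieves accuracy $\epsilon$ with $CL^A$ bits is $\log_\nu(L/\log L)+O_A(1)$.*

**Proof:** By Theorem 4.5, the condition $L/E_r\le A\log L$ is sufficient, and $L/E_r\le A\log L+O(1)$ is necessary. Now use $E_r\asymp\nu^r$. ∎

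For an algorithm that runs indefinitely, a single problem exhibits the limitation. We take the *R-order* of a convergent sequence to be $\liminf_r\big(\log(1/|\hat x_r-x^*|)\big)^{1/r}$.

**Theorem 4.7** *Consider the $C^k$ class under the assumptions of Section 2.*

1. *A deterministic algorithm that sends $O(\nu^t)$ bits in its first $t$ rounds has R-order at least $\nu$ on every problem.*
2. *Suppose an algorithm sends at most $2^{A\nu^t}$ bits in its first $t$ rounds, for some constant $A$ and all $t\ge1$. Then there are a number $b$ and a problem in the class for which, with probability at least $1/2$,*

$$
|\hat x_r-x^*|>2^{-b(r+1)\nu^{r+1}}\quad\text{for infinitely many } r .
$$

*In particular, no such algorithm guarantees an R-order greater than $\nu$.*

**Proof:** For Part 1, take $\sigma_i(t)=\nu^t$ for $t\ge1$ in Lemma 4.2. By (8), $\Lambda_j(\nu^t,\nu^{t+1})=0$.

For Part 2, use (12) with $\sigma_i(t)=bt\nu^t$. By (8), $\Lambda(t)\ge b\nu^{t+1}$. With $L=b(r+1)\nu^{r+1}$, the right side of (13) is at most

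$$
C\sum_{t\ge0}2^{nt-(b-A)\nu^{t+1}} .
$$

For large $b$, this is at most $1/2$. The distribution does not depend on $r$. By the reverse Fatou lemma, the stated inequality therefore holds infinitely often with probability at least $1/2$ over the problem and the seed. Fubini's theorem supplies one problem. ∎

## 5 Analytic Problems

For analytic data, a discipline can send Taylor polynomials of any degree, and the limitation comes from the number of their coefficients. The analysis follows the order of Section 4. Define

$$
\theta_i=\frac{d_i}{d_i+1},\qquad\Theta_i(0)=1,\qquad\Theta_i(t+1)=\theta_i\Theta_j(t),\qquad\Theta_r=\max_i\Theta_i(r). \tag{14}
$$

Thus $\Theta_r$ is the larger of the two products of $r$ alternating factors $\theta_1,\theta_2$.

### 5.1 Algorithm Statement

We use Figure 1 with $\sigma_i(0)=1$, all $\sigma_i(t)\ge1$, and a different description step.

**Lemma 5.1** *Step 2 can be carried out so that $|\hat x_t-x^*|\le C\max_i2^{-\sigma_i(t)}$, and so that discipline $i$ sends at most*

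$$
C\big(\sigma+\sigma'+\sigma'^{\,d_i+1}/\sigma^{d_i}\big)
$$

*bits in round $t+1$, where $\sigma=\sigma_j(t)$ and $\sigma'=\sigma_i(t+1)$.*

**Proof:** We maintain $\operatorname{diam}U_i^{t+1}\le C_1 2^{-\sigma_j(t)}$, for a constant $C_1\ge1$ chosen below. This holds at $t=0$.

Put $\varrho=\min\{1/4,(C_1+1)2^{-\sigma}\}$, so that $\varrho\le2^{-c\sigma}$. Using $O(\sigma)$ bits, discipline $i$ sends the first point $\hat\zeta$ of a grid of mesh $2^{-\lceil\sigma\rceil-3}$ in $[-\frac18,\frac18]^{d_i}$ that is within $\varrho$ of every point of $U_i^{t+1}$.

The map $\Gamma=(\phi_i,\ G_i\circ\phi_i,\ \nabla G_i\circ\phi_i)$ is bounded and holomorphic on the unit polydisc about $\hat\zeta$. Its Taylor coefficients there are $O(1)$. The discipline sends those of degree less than $p=\lceil2\sigma'/(c\sigma)\rceil$, each to accuracy $2^{-\sigma'}$. This takes $O(p^{d_i}\sigma')$ bits, which is within the stated bound. Since

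$$
\sum_{|\alpha|\ge p}\varrho^{|\alpha|}\le2^{d_i}\varrho^{p/2}\le2^{d_i}2^{-\sigma'},
$$

the message determines $\Gamma$ within $C_2 2^{-\sigma'}$ on the cube of radius $\varrho$ about $\hat\zeta$. The constant $C_2$ does not depend on $C_1$.

Let $G'$ produce the same message as $G$, and compare their maps $\Gamma$ at $\zeta_i(G)$. The two values of $\phi_i$ differ by $O(2^{-\sigma'})$, and $G_i'$ has bounded second derivatives. Hence $G_i-G_i'$ and its gradient are $O(2^{-\sigma'})$ at $X_i(G)$, with constants independent of $C_1$. Inequality (2) gives the error bound. Together with Lemma 3.2, it also gives the next diameter bound when $C_1$ is large. ∎

### 5.2 Lower Bound

Draw each scalar component of $v_i$ independently as

$$
z\mapsto\rho\sum_{\alpha\in\mathbb N^{d_i}}\omega_\alpha R^{-|\alpha|}z^\alpha , \tag{15}
$$

with independent $\omega_\alpha$ uniform on $[-1,1]$. A large constant $R$ and a small constant $\rho$ make $v_i$ a perturbation in the analytic class.

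Bumps are no longer available. We replace them by polynomials that vanish at the earlier points, and we forbid the region where these polynomials are small.

**Lemma 5.2** *Let $p\ge1$ be an integer, let $\sigma\ge1$, and put $K=\binom{p+d_i}{d_i}$. Discipline $i$ has a $(K,h,M)$-rule with*

$$
Mh^{d_i}\le2^{-\sigma},\qquad\mu(h')=2^{Cp\sigma}h'^{\,d_j} .
$$

*It also has a rule with $K=1$, $M=0$ and $\mu(h')=Ch'^{\,d_j}$.*

**Proof:** *The rule.* Given $z^1,\dots,z^{l-1}$ with $l\le K$, choose a polynomial $\chi_l$ of degree at most $p$ that vanishes at these points and whose coefficient vector has $\ell_1$ norm 1. One exists by dimension counting, and Gaussian elimination makes the choice Borel.

By (17) in Appendix A, we may choose $\lambda=2^{-Cp\sigma}$ so that

$$
\operatorname{vol}\{z\in[-1,1]^{d_i}:|\chi_l(z)|\le2\lambda\}\le2^{-\sigma}.
$$

Choose $h\le\lambda/p$ with $1/h$ an integer. Forbid the $h$-cells of $[-1,1)^{d_i}$ that meet $\{|\chi_l|<\lambda\}$. Since $\chi_l$ is $p$-Lipschitz on the cube, these cells lie in the displayed set. Thus $M=\lfloor2^{-\sigma}h^{-d_i}\rfloor$ suffices. Every admissible sequence satisfies $|\chi_l(z^l)|\ge\lambda$.

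*A density bound.* Fix an admissible sequence and one scalar component of $v_i$. Let $T$ be the matrix that takes $(\omega_\alpha)_{|\alpha|\le2p+1}$ to their contribution to the values and gradients at $z^1,\dots,z^K$. It has $N=(d_i+1)K$ rows. Consider the $N$ polynomials

$$
\chi_l(z)^2,\quad\chi_l(z)^2(z_1-z^l_1),\quad\dots,\quad\chi_l(z)^2(z_{d_i}-z^l_{d_i}),\qquad l=1,\dots,K .
$$

Let the columns of $Y$ be their coefficient vectors in the basis $\rho R^{-|\alpha|}z^\alpha$. Each column has $\ell_1$ norm at most $2R^{2p+1}/\rho$.

The polynomials with index $l$ have zero value and gradient at the earlier points. Order the rows by point, with each value before the corresponding gradient. Then $TY$ is triangular, and its diagonal entries are $\chi_l(z^l)^2\ge\lambda^2$. The Cauchy–Binet formula gives

$$
\lambda^{2N}\le\max_I|\det T_I|\sum_I|\det Y_I|\le\max_I|\det T_I|\,\big(2R^{2p+1}/\rho\big)^N .
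$$

Here $I$ ranges over sets of $N$ multi-indices. The last step follows by expanding the determinants, which bounds the sum by the product of the column norms.

Condition on the coefficients outside a maximizing $I$. The values and gradients then have joint density at most $1/|\det T_I|\le2^{Cp\sigma K}$. The same bound holds after averaging. By independence, it holds with a larger $C$ for all components of $v_i$ together.

*The bound $\mu$.* All values and first derivatives lie in $[-\frac12,\frac12]$. For each choice of the entries outside $J'$, the inequalities in (5) confine the $d_jK$ remaining entries to intervals of length $2C_0h'$. The event thus corresponds to a set of volume at most $(2C_0h')^{d_jK}$. Multiplying by the density bound proves the first assertion.

For the second assertion, repeat the last two steps with $K=1$, $\chi_1=1$, $\lambda=1$ and $p=0$. ∎

Let $\bar q_i(t;\sigma)$ be the supremum of $q_i(t;h,M)$ over all $h$ and $M$ with $Mh^{d_i}\le2^{-\sigma}$.

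**Lemma 5.3** *Suppose a deterministic algorithm sends at most $B\ge1$ bits in $r$ rounds. Then*

$$
\bar q_i(0;\sigma)\le C2^{-\sigma},\qquad\bar q_i(r;\sigma)\le C2^{B-\sigma}.
$$

*Moreover, there is a constant $A\ge2$ such that, for $t<r$ and $1\le\sigma\le B$,*

$$
\bar q_j(t+1;\sigma')\le\bar q_i(t;\sigma)+2^{-\sigma'/2},\qquad\text{where }\ \sigma'=A\,B^{1-\theta_i}\sigma^{\theta_i} . \tag{16}
$$

**Proof:** The first two bounds follow from Lemma 3.5 and the second rule of Lemma 5.2. The first rule gives

$$
\bar q_j(t+1;\sigma')\le\bar q_i(t;\sigma)+2^{B/K+Cp\sigma-\sigma'} .
$$

Take $p=\lceil(B/\sigma)^{1/(d_i+1)}\rceil$. Since $K\ge p^{d_i}/d_i!$, we have $B/K\le d_i!\,p\sigma$. Also $p\sigma\le2B^{1-\theta_i}\sigma^{\theta_i}$. Thus $B/K+Cp\sigma\le\sigma'/2$ when $A$ is large. ∎

### 5.3 Summary

**Theorem 5.4** *Under the assumptions of Section 2, the analytic class satisfies*

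$$
B(r,\epsilon)\asymp\big(\log(1/\epsilon)\big)^{1/(1-\Theta_r)}
$$

*for all $r\ge1$ and $0<\epsilon\le\epsilon_0$. Here $\Theta_r$ is given by (14), and $\epsilon_0$ is independent of $r$. A deterministic algorithm attains the upper bound.*

**Proof:** The exponent lies between 1 and $n+1$, so constant factors may be moved across it.

*Upper bound.* As before, we may assume $r\le\lceil\sqrt L\rceil$. Put

$$
b=(L+C)^{1/(1-\Theta_r)},\qquad\sigma_i(t)=\max\big\{1,\ 2^{t-r}b^{1-\Theta_i(t)}\big\}.
$$

By Lemma 5.1, the error is at most $\epsilon$ when $C$ is large. From (14),

$$
(d_i+1)\big(1-\Theta_i(t+1)\big)-d_i\big(1-\Theta_j(t)\big)=1 .
$$

Round $t+1$ therefore costs $O(1+2^{t-r}b)$ bits, and the total is $O(r+b)=O(b)$.

*Lower bound.* Suppose $B\ge1$ bits suffice. Fix a seed for which the success probability under (15) is at least $2/3$. Choose alternating disciplines $i_0,i_1,\dots,i_r$ with $\theta_{i_0}\cdots\theta_{i_{r-1}}=\Theta_r$. Starting from a large constant $\sigma_0$, define

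$$
\sigma_{t+1}=A\,B^{1-\theta_{i_t}}\sigma_t^{\theta_{i_t}} .
$$

Then $\log(\sigma_{t+1}/B)=\log A+\theta_{i_t}\log(\sigma_t/B)$. Since $\theta_i\le n/(n+1)$, it follows that

$$
\sigma_t\le A^{n+1}\sigma_0\,B^{1-\Theta_r}\qquad\text{for all }t\le r .
$$

Suppose first that $\sigma_t\le B$ for every $t<r$. Then $\sigma_{t+1}\ge2\sigma_t$, and Lemma 5.3 gives

$$
\bar q_{i_r}(r;\sigma_r)\le C2^{-\sigma_0}+\sum_{t\ge1}2^{-2^{t-1}\sigma_0}\le\tfrac12 .
$$

The list in (4) has volume at most $C\epsilon$ and succeeds with probability at least $2/3$. Hence $L\le\sigma_r+C$.

Otherwise $B<\sigma_t$ for some $t<r$. The bound $\bar q_i(r;\sigma)\le C2^{B-\sigma}$ and (4) then give $L\le B+C\le\sigma_t+C$.

In both cases $L\le CB^{1-\Theta_r}$, as required. ∎

**Corollary 5.5** *Fix a sufficiently large constant $C$. In the analytic class, the least number of rounds that achieves accuracy $\epsilon$ with $C\log(1/\epsilon)$ bits is*

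$$
\frac{2\log\log\log(1/\epsilon)}{\log(1+1/d_1)+\log(1+1/d_2)}+O(1).
$$

**Proof:** By Theorem 5.4, the condition $\Theta_r\log L\le1$ is sufficient, and $\Theta_r\log L=O(1)$ is necessary. Now use $\Theta_r\asymp(\theta_1\theta_2)^{r/2}$. ∎

## 6 Comparison of the Exponents

Table 1 evaluates (10) and (14) for three global variables.

| $(\kappa_1,\kappa_2)$ | $C^3$, $r=1$ | $C^3$, $r=2$ | $C^3$, $r=3$ | Analytic, $r=1$ | Analytic, $r=2$ | Analytic, $r=3$ |
|---|---|---|---|---|---|---|
| $(0,0)$ | $3/2$ | $1/2$ | $3/14$ | $4$ | $16/7$ | $64/37$ |
| $(1,1)$ | $1$ | $2/7$ | $1/9$ | $3$ | $9/5$ | $27/19$ |
| $(1,2)$ | $2/3$ | $2/15$ | $1/24$ | $3$ | $3/2$ | $9/7$ |

Table 1: Exponents for $n=3$. The $C^3$ entries are powers of $1/\epsilon$, and the analytic entries are powers of $\log(1/\epsilon)$.

The first row includes every reference problem that satisfies the SLICQ. One example is $F_1=F_2=\|x\|_2^2$, with no constraints or local variables. The lower bounds therefore already hold for strongly convex problems with condition number arbitrarily close to one.

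The decrease below the first row holds in general. By (11), $a_j(t+1)\ge sa_i(t)+1/d_j$, and both $d_1$ and $d_2$ enter this recursion once $r\ge2$. Hence, if $\kappa_1+\kappa_2>0$ and $r\ge2$,

$$
E_r>\frac{s+\dots+s^r}{n},\qquad\Theta_r<\Big(\frac n{n+1}\Big)^r .
$$

If the SLICQ fails while $\kappa_1=\kappa_2=0$, the exponents equal those under the SLICQ.

The extra effort reported in [5] for problems without the SLICQ thus does not reflect a larger communication exponent. The other observation in [5] is supported: once $n_i\ge m_i$, adding local variables does not change the exponents. The constants may depend on both features.

## 7 Conclusion

We have determined, up to constant factors, the communication needed in any number of rounds near a nondegenerate two-discipline problem in which each discipline has fewer active constraints than variables. Under the $C^3$ assumption of DeMiguel and Murray, superlinear convergence can be improved to R-order 2, or to R-order 3 when the active constraints determine the solution. No higher order can be guaranteed, even with the doubly exponential budgets of Theorem 4.7. For analytic data, a triple logarithmic number of rounds is necessary and sufficient to reach the optimal order of communication.

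Our matching algorithms use unrestricted local computation, and we make no claim about their practical efficiency. We have not determined the exponents for three or more disciplines, or the dependence of the constants on dimension and conditioning.

## A Optimality Conditions and Standard Results

A KKT point of (1) is *nondegenerate* if three conditions hold:

1. The gradients of the active constraints with respect to $(x,y_1,y_2)$ are linearly independent (LICQ).
2. The multipliers of the active constraints are positive.
3. The Hessian of $\mathcal L_1+\mathcal L_2$ is positive definite on the null space of those gradients.

The Jacobian of the equations $\nabla(\mathcal L_1+\mathcal L_2)=0$, $c_1=0$, $c_2=0$ is then nonsingular, and the three conditions persist under small $C^2$ changes of the data [6].

**Theorem A.1** (Inverse function theorem, uniform form) *Let $\Psi^0$ be $C^1$ near $z^0$, with $\nabla\Psi^0(z^0)$ nonsingular. For every sufficiently small ball $\mathcal B$ about $z^0$, there are a ball $\mathcal B'$ about $\Psi^0(z^0)$ and a constant $C$ such that every $\Psi$ sufficiently $C^1$-close to $\Psi^0$ satisfies*

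$$
\Psi(\mathcal B)\supset\mathcal B',\qquad|z-z'|\le C|\Psi(z)-\Psi(z')|\quad\text{for }z,z'\in\mathcal B .
$$

*A uniform $C^2$ bound on $\Psi$ gives one on its inverse. The same statement holds for holomorphic maps on complex balls, with a holomorphic inverse.*

**Theorem A.2** (Brudnyi and Ganzburg [4]) *Let $Q\subset\mathbb R^m$ be a convex body, let $S\subset Q$ have positive measure, and let $\chi$ be a real polynomial of degree at most $p$. Then*

$$
\sup_Q|\chi|\le\big(4m\operatorname{vol}Q/\operatorname{vol}S\big)^p\sup_S|\chi| .
$$

Take $Q=[-1,1]^m$ and $p\ge1$, and suppose that the coefficient vector of $\chi$ has $\ell_1$ norm 1. Expand $\chi$ in products of Chebyshev polynomials. There are at most $2^{p+m}$ terms, each with coefficient at most $2^m\sup_Q|\chi|$ in absolute value. Each product has monomial coefficients of $\ell_1$ norm at most $3^p$. Hence $\sup_Q|\chi|\ge4^{-m}6^{-p}$, and Theorem A.2 gives

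$$
\operatorname{vol}\{z\in Q:|\chi(z)|\le\lambda\}\le C_m\lambda^{1/p}. \tag{17}
$$
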